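# The Brézis–Lions Theorem Fails for Generalized Resolvents in Every Infinite-Dimensional, Non-Hilbert, Uniformly Convex Space with a Weakly Sequentially Continuous Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, uniformly convex Banach space with a weakly sequentially continuous duality mapping. Plubtieng and Sriprad proved weak convergence of a modified Mann iteration for generalized resolvents in $E$ when the resolvent parameters satisfy $\liminf r_n>0$. We show that this condition can be weakened to $\limsup r_n>0$ if and only if $E$ is finite-dimensional or a Hilbert space. In each of the other spaces we construct a maximal monotone operator with a zero and a proximal point sequence that does not converge weakly. Its parameters can be made to contain any prescribed positive sequence as a subsequence.

## 1. Introduction

Let $E$ be a smooth, uniformly convex real Banach space with duality mapping $J$, and let $B\subset E^*\times E$ be a maximal monotone operator with $B^{-1}0\ne\emptyset$. With the generalized resolvent $J_r=(I+rBJ)^{-1}$, the proximal point algorithm reads
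$$x_{n+1}=J_{r_n}x_n,\qquad r_n>0.\tag{1.1}$$
In Hilbert space, Rockafellar [1] obtained weak convergence when $\liminf r_n>0$. Brézis and Lions [2] showed that $\sum r_n^2=\infty$ is enough; see also [3, Section 5]. In particular, inserting further steps into the parameter sequence cannot destroy convergence. For accretive operators, whose resolvents are nonexpansive, see Bruck and Reich [4].

For monotone operators in Banach spaces, Mann-type versions of the algorithm were studied by Kamimura, Kohsaka and Takahashi [5] (see also Pischke [6]) and by Ibaraki and Takahashi [7]. Plubtieng and Sriprad [8] then considered $x_1=x\in E$ and
$$y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad x_{n+1}=\beta_nx+(1-\beta_n)y_n,\tag{1.2}$$
where
$$\alpha_n,\beta_n\in[0,1],\qquad \limsup\alpha_n<1,\qquad \sum\beta_n<\infty.\tag{1.3}$$
Their Theorem 3.3 gives weak convergence to a point of $(BJ)^{-1}0$ if $J$ is weakly sequentially continuous and $\liminf r_n>0$.

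We determine the spaces in which the last condition can be relaxed to $\limsup r_n>0$. Among the spaces covered by that theorem, they are exactly the finite-dimensional spaces and the Hilbert spaces (Theorem 6.1). Here "Hilbert" is meant isometrically, so in infinite dimensions a single non-Euclidean plane forces a counterexample. The counterexample has $\alpha_n=\beta_n=0$, and its small parameters are chosen together with $B$. We make no claim about a fully prescribed sequence such as $r_n=n^{-1/2}$.

The examples of Güler [9] and Hundal [10] concern failure of norm convergence. Bolte and Pauwels [11] obtain a nonconvergent mirror descent sequence by designing the kernel. Here weak convergence fails, and the norm is given in advance.

Our orbit repeats a cycle. It comes almost to rest in a new direction, where a step of any size can be taken. Part of it then travels as a slowly varying wave, which the non-Euclidean plane converts into a short pulse. The pulse pushes the orbit a fixed distance in a nearly fixed direction. Turning through short arcs with little loss of norm is an idea of [10]. Frequency conversion by a lossless nonlinear element goes back to Manley and Rowe [12], and we describe waves in the manner of Lax and Phillips [13].

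## 2. Preliminaries

In a smooth space put
$$[x,z]=\langle x,Jz\rangle,\qquad \phi(x,z)=\|x\|^2-2[x,z]+\|z\|^2.$$
The function $[x,z]$ is jointly continuous, linear in $x$ and homogeneous in $z$. It is the derivative of $\frac12\|z+tx\|^2$ at $t=0$, so it is preserved by linear isometries and is additive over $\ell_2$-sums. All direct sums below are $\ell_2$-sums. We have $0\le\phi(x,z)\le2\langle x-z,Jx-Jz\rangle$. In a 2-uniformly convex space, $\phi(x,z)\ge c\|x-z\|^2$ for some $c>0$.

A *model space* is a space $Y\oplus H$, where $Y\subset E$ is finite-dimensional and $H$ is a Hilbert space. We write $x=x^Y+x^H$. The duality mapping of a model space is uniformly continuous on bounded sets, and $[h,x]=[x,h]=\langle h,x^H\rangle$ for $h\in H$.

**Lemma 2.1** (see [14]). *In a reflexive, smooth, strictly convex space, the generalized resolvents of a maximal monotone operator are single-valued and everywhere defined.*

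**Lemma 2.2** (see [8, (3.17)–(3.20)]). *Assume (1.2) and (1.3), with arbitrary $r_n>0$, and put $z_n=J_{r_n}x_n$. Then $\{x_n\}$ is bounded, $\lim\phi(x_n,v)$ exists for each $v\in(BJ)^{-1}0$, $\sum\phi(x_n,z_n)<\infty$, and $\|x_n-z_n\|\to0$.*

**Lemma 2.3** (see [15]). *Let $A$ be a single-valued operator in a Hilbert space such that $A+I$ is maximal monotone. For $0<r<1$ let $w_0^r\in D(A)$ and $w_i^r=(I+rA)^{-1}w_{i-1}^r$. Then*
$$\|w_i^r-w_{i-1}^r\|\le r(1-r)^{-i}\|Aw_0^r\|.$$
*If $w_0^r\to w_0$ as $r\to0$, then $w_i^r-w(ir)\to0$ uniformly for bounded $ir$, where $w$ is the mild solution of $w'=-Aw$, $w(0)=w_0$.*

The next lemma expresses property $(m_2)$ of Kalton and Werner [16].

**Lemma 2.4.** *Let $E$ be infinite-dimensional and let $J$ be weakly sequentially continuous. For each finite-dimensional model space $Y\oplus H$ there are linear maps $T_\nu:Y\oplus H\to E$, equal to the identity on $Y$, such that $[T_\nu x,T_\nu z]\to[x,z]$ for all $x,z$.*

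*Proof.* Take a weakly null sequence of unit vectors $e_\nu\in E$. Then
$$\|y+te_\nu\|^2-t^2=2\int_0^1[y,sy+te_\nu]\,ds\longrightarrow\|y\|^2,$$
uniformly on bounded subsets of $Y\oplus\mathbb R$. Adding one dimension at a time gives maps with $\|T_\nu x\|^2\to\|x\|^2$. Pointwise convergence of differentiable convex functions to a differentiable function implies convergence of the derivatives. □

## 3. Convergence Theorem

In this section we treat the two classes of spaces in which the parameter condition can be relaxed. The Hilbert space argument is a comparison estimate of Kobayashi's type [17].

**Theorem 3.1.** *Let $E$ be a Hilbert space or a finite-dimensional smooth, strictly convex space, and assume (1.3). Suppose that $\limsup r_n>0$, or that $E$ is 2-uniformly convex and $\sum r_n^2=\infty$. Then (1.2) converges weakly to a point of $(BJ)^{-1}0$.*

*Proof.* The function $\Psi(w)=\inf\{\|w-z\|+\|b\|:b\in BJz\}$ is 1-Lipschitz, and
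$$\frac{r_n}{1+r_n}\Psi(x_n)\le\|x_n-z_n\|.\tag{3.1}$$
By Lemma 2.2, either hypothesis gives $\liminf\Psi(x_n)=0$. In finite dimensions a subsequence therefore converges to some $v\in(BJ)^{-1}0$. Then $\phi(x_n,v)\to0$, so $x_n\to v$.

Let $E$ be a Hilbert space. By Opial's lemma it suffices to show that $\Psi(x_n)\to0$. Fix $0<\delta<1/4$. If $\Psi(x_n)\ge\delta$, let $m$ be the least index such that $\Psi(x_k)\ge\delta$ for $m\le k\le n$. As $n\to\infty$ we have $m\to\infty$, and (3.1) gives $\sum_{k=m}^nr_k^2\to0$. Since $\|x_m-x_{m-1}\|\to0$, for large $n$ there are $z$ and $b\in Bz$ with $\|x_m-z\|+\|b\|<2\delta$.

Let $w'\in-Bw$, $w(0)=z$. The curve $w$ is $\|b\|$-Lipschitz, is bounded independently of $n$, and satisfies $\Psi(w(t))\le\|b\|$. Put $t_k=\sum_{m\le i<k}(1-\alpha_i)r_i$. From $\|z_k-z\|\le\|x_k-z\|+r_k\|b\|$ and $\sum\beta_k<\infty$ we get, for large $n$,
$$\|z_k-z\|^2\le\big(3\delta+(t_k+r_k)\|b\|\big)^2\le18\delta^2+(t_k+r_k)^2.\tag{3.2}$$
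Let $M$ bound $\|x-w(t)\|^2$, and put $A_k=18\delta^2+\sum_{m\le i<k}(r_i^2+M\beta_i)$. We claim that
$$\|x_k-w(t)\|^2\le A_k+(t-t_k)^2\qquad(t\ge0,\ m\le k\le n).$$
This is clear for $k=m$. Assume it for $k$, and let $f(t)=\|z_k-w(t)\|^2$. Monotonicity gives $f+r_kf'\le\|x_k-w\|^2$ almost everywhere. Integrating, with (3.2) at $t=0$, yields
$$f(t)\le A_k+r_k^2+(t-t_k-r_k)^2.$$
Convexity of $\|\cdot\|^2$ now gives the claim for $k+1$.

Taking $k=n$ and $t=t_n$, we obtain $\Psi(x_n)\le\sqrt{A_n}+2\delta<7\delta$ for large $n$. □

## 4. Conversion of a Slow Wave into a Short Pulse

In this section $F$ is a smooth two-dimensional normed space that is not Euclidean. Identify $F$ and $F^*$ with $\mathbb R^2$, whose Euclidean norm is $|\cdot|$. Following Minty [18], put $Q=J_F(I+J_F)^{-1}$, so that
$$J_F(\zeta-Q\zeta)=Q\zeta.\tag{4.1}$$
The map $Q$ is a 1-Lipschitz gradient, and $Q(c\zeta)=cQ\zeta$ for all real $c$. It is not linear, since $J_F$ is not.

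Let $\mathcal K=L^2(\mathbb R;\mathbb R^3)$. Let $D$ denote differentiation, let $U(t)$ denote translation to the right by $t$, and let a hat denote the unitary Fourier transform. We shall use the following observation.

> (F) If $y\in\mathcal K$, $f\in L^2(\mathbb R;\mathbb R^d)$ with $d\le2$, and $|\hat f|\le|\hat y|$, then there is a linear isometry $V$ into $\mathcal K$ that commutes with translations and satisfies $V^*y=f$.

To see this, complete $\hat f(\omega)$ for $\omega>0$ to a vector in $\mathbb C^3$ of length $|\hat y(\omega)|$. Choose measurably a unitary matrix mapping it to $\hat y(\omega)$, and use the conjugate matrix at $-\omega$.

For a linear map $C:\mathbb R^2\to\mathcal K$ with $\|C\|\le1$, consider the system
$$\zeta'=-C^*y,\qquad y'=-Dy+CQ\zeta.\tag{4.2}$$
Lemma 2.3 applies to it. For $\zeta\in C_c^\infty(\mathbb R;\mathbb R^2)$ and $\eta=Q\zeta$, put
$$f_\zeta(-t)=-\zeta''(t)-\zeta'(t)-\tfrac12\eta(t),\qquad P_\zeta=-2\operatorname{Re}\big(\widehat{\zeta'}\cdot\overline{\hat\eta}\big).$$
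Both $|\hat f_\zeta|^2$ and $P_\zeta$ belong to the space $X$ of even functions in $L^1((1+\omega^2)d\omega)$.

**Lemma 4.1.** *Let $\zeta\in C_c^\infty((0,\infty);\mathbb R^2)$ and $|\hat y_0|\ge|\hat f_\zeta|$. There is $C$ with $\|C\|\le1$ and $C^*U(t)y_0=0$ for $t\le0$ such that the solution of (4.2) starting at $(0,y_0)$ has first component $\zeta$. Beyond the support of $\zeta$,*
$$|\hat y(t)|^2=|\hat y_0|^2+P_\zeta.$$
*If $\zeta$ is delayed by $L\ge0$, then $U(L)C$ has the same properties.*

*Proof.* Take $V$ from (F) with $V^*y_0=f_\zeta$. Let $\chi(s)=\exp(-s)1_{s>0}$ and $Cu=V(\chi u)$. Put
$$y(t)=U(t)y_0+\int_{-\infty}^tU(t-s)C\eta(s)\,ds.$$
Since $\langle\chi,U(t)\chi\rangle=\frac12\exp(-t)$ for $t\ge0$,
$$C^*y(t)=\int_{-\infty}^t\exp(s-t)\big(f_\zeta(-s)+\tfrac12\eta(s)\big)ds=-\zeta'(t)$$
for all real $t$. Thus $(\zeta,y)$ is the solution.

For large $t$, $U(-t)y(t)$ is obtained from $y_0$ by replacing its component $Vf_\zeta$ by $V(f_\zeta+h)$, where $h(-t)=\int_t^\infty\exp(t-s)\eta(s)\,ds$. The squared modulus of the transform changes by
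$$\Big|-(1+\mathrm i\omega)\widehat{\zeta'}-\frac{\hat\eta}2+\frac{\hat\eta}{1-\mathrm i\omega}\Big|^2-\Big|(1+\mathrm i\omega)\widehat{\zeta'}+\frac{\hat\eta}2\Big|^2=P_\zeta.$$
For the delayed path, replace $V$ by $VU(L)$. □

**Lemma 4.2.** *There is an integer $m\ge2$ such that, for all $G\in X$ and $n\ge1$, the function $G-m^nG(m^n\cdot)$ is a limit in $X$ of finite sums of functions $P_\zeta$.*

*Proof.* Let $\gamma_1(t)=(\cos t,\sin t)$. Since $Q$ is odd, homogeneous and nonlinear, $Q\gamma_1$ has a nonzero Fourier coefficient of some order $m\ge2$. By continuity we can choose a small $\gamma_m(t)=u\cos mt+w\sin mt$ such that $\gamma=\gamma_1+\gamma_m$ satisfies $A_m\ne0$, where
$$A_j=\frac1{2\pi}\int_0^{2\pi}\gamma_j'\cdot Q\gamma\,dt\qquad(j=1,m).$$
As $Q$ is a gradient, $A_1+A_m=0$.

Suppose that an even function $\varphi=O(1+\omega^2)$ annihilates every $P_\zeta$. Let $\nu>0$ and $m\nu$ be Lebesgue points of $\varphi$. Take $a\in C_c^\infty(\mathbb R)$ with $\|a\|_2=1$, and put $\zeta_\varepsilon(t)=\sqrt\varepsilon\,a(\varepsilon t)\gamma(\nu t)$. The Fourier multiplier $\varphi$ maps $\zeta_\varepsilon'$ to
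$$\nu\sqrt\varepsilon\,a(\varepsilon t)\big(\varphi(\nu)\gamma_1'+\varphi(m\nu)\gamma_m'\big)(\nu t)+o(1)\quad\text{in }L^2.$$
Pair this with $Q\zeta_\varepsilon=\sqrt\varepsilon\,a(\varepsilon t)Q\gamma(\nu t)$ and let $\varepsilon\to0$. We get $\varphi(\nu)A_1+\varphi(m\nu)A_m=0$. Hence $\varphi(\nu)=\varphi(m\nu)$ almost everywhere, and $\varphi$ annihilates $G-m^nG(m^n\cdot)$.

Finally, $P_{c\zeta}=c^2P_\zeta$ and $P_{\zeta(-\cdot)}=-P_\zeta$, so the finite sums form a linear subspace. The Hahn–Banach theorem completes the proof. □

**Proposition 4.3.** *Let $g\in H^1(\mathbb R)$ and $\delta>0$. There are $y_0\in\mathcal K$, integers $0=s_0<s_1=1<\dots<s_k$, and maps $C_0,\dots,C_{k+1}$ of norm at most one, with $C_0=C_1=C_{k+1}=0$, such that the following holds. Start (4.2) at $(0,y_0)$ and use $C_j$ on $(s_{j-1},s_j]$, where $s_{k+1}=\infty$. Then:*

(i) *$\|y_0\|\le\|g\|+\delta$, $\|Dy_0\|\le\delta$, and $|\hat y(s_k)|\ge|\hat g|$;*

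(ii) *$\zeta$, $C_j^*y$ and $C_{j+1}^*y$ vanish on $[s_j-1,s_j]$ for $1\le j\le k$;*

(iii) *$|\zeta(t)|+|\zeta'(t)|+|C_j^*y(t)|\le\delta\exp(-3s_j)$ for $t\ge s_j$ and $0\le j\le k$.*

*Proof.* Let $G=|\hat g|^2$ and $G_0=m^nG(m^n\cdot)$. For large $n$, $\int\omega^2G_0$ is as small as we wish. By Lemma 4.2,
$$G-G_0=\sum_{i=1}^dP_{\psi_i}+R$$
with $\|R\|_X$ as small as we wish. Choose $y_0$ with
$$|\hat y_0|^2=G_0+|R|+\frac2N\sum_{i=1}^d\big(|P_{\psi_i}|+|\hat f_{\psi_i}|^2\big),$$
where the integer $N$ is so large that the first two bounds in (i) hold.

Let $\zeta_2,\dots,\zeta_k$ be the list $\psi_1/\sqrt N,\dots,\psi_d/\sqrt N$, repeated $N$ times. For any functions $\Lambda_j$ with $|\Lambda_j-1|\le1/N$,
$$|\hat y_0|^2+\sum_{2\le i<j}\Lambda_iP_{\zeta_i}\ge\Lambda_j|\hat f_{\zeta_j}|^2,\qquad |\hat y_0|^2+\sum_{i=2}^k\Lambda_iP_{\zeta_i}\ge G.\tag{4.3}$$
Indeed, $l$ complete repetitions contribute $\frac lN(G-G_0-R)$. An incomplete repetition, and the deviations $\Lambda_i-1$, each contribute at most $\frac1N\sum|P_{\psi_i}|$ in modulus.

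Next we reduce the amplitudes. Replace $\zeta_j$ by a finite sum $\sum_nc_n\zeta_j(\cdot-nT)$ with disjoint supports. By homogeneity, both $P_{\zeta_j}$ and $|\hat f_{\zeta_j}|^2$ are multiplied by
$$\Lambda_j(\omega)=\Big|\sum_nc_n\exp(-\mathrm inT\omega)\Big|^2.$$
The Fourier coefficients of $\exp(\mathrm iM\sin\omega)$ are real, and by van der Corput's lemma they are uniformly $O(M^{-1/3})$. Truncating this series, we obtain $|\Lambda_j-1|\le1/N$ with $\max|c_n|$ arbitrarily small.

Now proceed inductively for $j=2,\dots,k$. Given $s_{j-1}$, make the above replacement so that
$$|\zeta_j|+|\zeta_j'|\le\tfrac12\delta\exp(-3s_{j-1}).$$
Translate its support into $(0,\infty)$. By (4.3), Lemma 4.1 applies at time $s_{j-1}$ and gives $C_j$. Since $U(t)\to0$ weakly, a sufficiently long further delay ensures
$$\sup_{t\ge0}\|C_i^*U(t)C_j\|\int|Q\zeta_j|\le\frac\delta{2k}\exp(-3s_{j-1})\qquad(i<j).$$
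Choose the integer $s_j$ at least one unit beyond the end of this path.

Properties (i) and (ii) follow from (4.3) and Lemma 4.1. That lemma also gives $C_j^*U(t)y(s_j)=0$ for $t\ge0$. Hence the variation of constants formula and the last two estimates give (iii). □

## 5. Divergence Theorem

In this section $E$ is infinite-dimensional and not a Hilbert space, and $J$ is weakly sequentially continuous. By the Jordan–von Neumann theorem we may fix a non-Euclidean plane $F\subset E$. We also fix a unit vector $p_0\in E$.

A *chain* in a smooth space consists of nonzero points $x_0,\dots,x_n$ and steps $r_1,\dots,r_n>0$ such that
$$[b_i,x_i]=0,\qquad\text{where } b_i=(x_{i-1}-x_i)/r_i.$$
Its *defects* are
$$d_{il}=[b_i,x_l]+[b_l,x_i]=-\langle b_i-b_l,Jx_i-Jx_l\rangle\qquad(1\le i<l\le n).$$
The chain is *monotone* if all $d_{il}\le0$, and *strict* if all $d_{il}<0$. We write $t_i=r_1+\dots+r_i$. Along any chain,
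$$0\le\|x_{i-1}\|^2-\|x_i\|^2=\phi(x_{i-1},x_i)\le2r_i\langle b_i,Jx_{i-1}-Jx_i\rangle.\tag{5.1}$$
The direct sum of two chains with the same steps is a chain, and the defects add.

**Lemma 5.1.** *Let $(x_i)$ be a strict chain, and let $z_i^\nu$ be points of a smooth space with $[z_i^\nu,z_l^\nu]\to[x_i,x_l]$ for all $i,l$. Then there are scalars $a_i^\nu\to1$ such that $(a_i^\nu z_i^\nu)$ is a strict chain with the same steps for large $\nu$.*

*Proof.* Take $a_0^\nu=1$ and $a_i^\nu=a_{i-1}^\nu[z_{i-1}^\nu,z_i^\nu]/\|z_i^\nu\|^2$. This gives a chain, and its finitely many defects converge to those of $(x_i)$. □

**Lemma 5.2.** *Let steps $r_1,\dots,r_n$ be given. Divide the indices into consecutive blocks $I_0,I_1,\dots$, and put $T_j=\max_{i\in I_j}t_i$. The Euclidean plane contains a unit vector $v$ and a strict chain $(h_i)$ with these steps such that $|h_i|\le1$, $0=[h_0,v]<\dots<[h_n,v]$, and*
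$$d_{il}<-2^{-j-7}\exp(-2T_j)\min\{1,t_l-t_i\}$$
*whenever $i\in I_j$ and $l$ lies in a later block.*

*Proof.* Put $a_i=\prod_{l\le i}(1+r_l)^{-1}\ge\exp(-t_i)$, and $w_i=\frac12(1+2^{-j})a_i$ for $i\in I_j$. The $w_i$ decrease strictly. Since $r_ia_i=a_{i-1}-a_i$, we have $\sum r_iw_i\le1$.

In $\mathbb C$ take $v=\mathrm i$, $h_0=1$ and $h_i=h_{i-1}/(1-\mathrm ir_iw_i)$. Then $b_i=-\mathrm iw_ih_i$ and $\exp(-1)\le|h_i|^2\le1$, and the arguments of the $h_i$ increase within $[0,1]$. Thus
$$-d_{il}=(w_i-w_l)|h_i||h_l|\sin(\arg h_l-\arg h_i)\ge\tfrac16(w_i-w_l)\sum_{i<s\le l}r_sw_s.$$
If $i\in I_j$ and $l$ is in a later block, then $w_i-w_l\ge2^{-j-2}a_i$. The last sum is at least $\frac12(a_i-a_l)\ge\frac14a_i\min\{1,t_l-t_i\}$. □

The next lemma brings an arbitrary monotone chain to a new direction.

**Lemma 5.3.** *Let $x_0,\dots,x_n$, $n\ge1$, be a monotone chain in a finite-dimensional subspace $Y\subset E$. Let $p\in Y$ satisfy $[p,x_i]>0$ for $i\ge1$, and let $\rho,\sigma>0$. There are a finite-dimensional model space $Y\oplus H_1$, a unit vector $v\in H_1$, and a longer monotone chain $(x_i')$ in $Y\oplus H_1$ such that:*

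(i) *the first $n$ steps are unchanged, and $\|x_i'-x_i\|<\sigma$ for $i\le n$;*

(ii) *the last step equals $\rho$, and the other new steps are less than $\sigma$;*

(iii) *the last point is $av$, where $a>\|x_n\|-\sigma$;*

(iv) *$[b_i',v]\le0$, $[v,x_i']>0$ and $[p,x_i']\ge0$ for all $i\ge1$.*

*Proof.* Add, in a new summand, a small multiple of the chain of Lemma 5.2. Then add much smaller multiples of new orthonormal vectors, one to each point, and apply Lemma 5.1. After this arbitrarily small change we may assume that, for $1\le i\le n$,
$$[b_i,v]\le-\kappa<0,\qquad[v,x_i]>0,\qquad[p,x_i]>0,$$
and that the functionals $u_i=Jx_i$ and $u_*=Jv$ are linearly independent.

Let $\Gamma$ be the convex cone they generate, with normal cone operator $N_\Gamma$. Choose a skew linear map $S$ from the dual into the model space with
$$\langle Su_i,u_l\rangle=\tfrac12\big([b_i,x_l]-[b_l,x_i]\big),\qquad\langle Su_i,u_*\rangle=-\kappa.$$
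The operator $B_0=S+N_\Gamma$ is maximal monotone, and $\langle b,u\rangle=0$ on its graph. The vector $b_i-Su_i$ is nonpositive on every generator and vanishes on $u_i$. Hence $b_i\in B_0u_i$.

Continue the chain with the generalized resolvent of $B_0$ and a constant step $r$. The inequalities in (iv) persist. Write $x^\perp=x-[x,v]v$. Expanding $Jx_l$ in the generators gives
$$[x_l,v]-[x_{l-1},v]\ge-r\langle SJx_l,u_*\rangle\ge r\kappa\|x_l^\perp\|/\|x_0\|.$$
So for any $\sigma'>0$ we reach a point with $\|x_l^\perp\|\le\sigma'$ within a time bounded independently of $r\le1$.

Along the way,
$$\langle x_{l-1}-x_l,Jx_{l-1}-Jx_l\rangle\le r\langle SJx_l,Jx_{l-1}-Jx_l\rangle.$$
By compactness and strict monotonicity of $J$, this forces $\|Jx_{l-1}-Jx_l\|\to0$ uniformly as $r\to0$. The right side is therefore $o(r)$, and by (5.1) the total loss of norm tends to zero.

Finally, pass from $x_l$ to $av$, where $a=[x_l,v]$, with step $\rho$. The vector $b=x_l^\perp/\rho$ vanishes on $u_*$. If $\sigma'$ is small, then $\langle b,u_i\rangle\le a\kappa$ for $1\le i\le n$, so $b\in B_0(au_*)$. All pairs $(Jx_i',b_i')$ thus lie in the graph of $B_0$. □

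Put $c_0=10^{-12}$. Call a monotone chain $x_0,\dots,x_n$ in $E$, with $n\ge1$, *admissible* if $1<\|x_i\|<2$ for all $i$ and there is $p\in E$ with
$$\|p-p_0\|<\tfrac12,\qquad[p,x_i]>0\quad(1\le i\le n).$$

**Proposition 5.4.** *Given an admissible chain $x_0,\dots,x_n$ and $\rho,\varepsilon>0$, there is a longer admissible chain $x_0',\dots,x_{n'}'$ with the same first $n$ steps and with $\|x_i'-x_i\|<\varepsilon$ for $i\le n$. One new step $r_m$ equals $\rho$, the others are less than $\varepsilon$, and*
$$|[x_m',p_0]|<\varepsilon,\qquad[x_{n'}',p_0]>c_0.$$

*Proof.* We divide the proof into five steps.

*Step 1: choice of the data.* Let $Y$ be spanned by $F$, $p_0$, $p$ and the chain. Fix $\sigma>0$ with
$$3\sigma<\min\{\varepsilon,\ \|x_n\|-1,\ 2-\|x_0\|,\ \tfrac12-\|p-p_0\|\}.$$
Apply Lemma 5.3, and denote the resulting chain again by $(x_i)$. It ends at $x_m=av$ with $1<a<2$. Put
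$$I_0=\{1,\dots,m\},\qquad T_0=t_m,\qquad\tau=2^{-7}\sigma^2\exp(-2T_0).$$
Choose an integer $W\ge4$ with $W[v,x_i]\ge4\|b_i\|$ for $i\in I_0$. Let $g$ be a Gaussian with
$$\langle g,U(t)g\rangle=\tfrac1{16}2^{-W^2t^2}.$$
Then $\|g\|=\frac14$, $\|Dg\|\le W$ and $\|D^2g\|\le W^2$.

Below, $K$ denotes finitely many constants that depend only on $F$ and the chain just obtained. Take $\delta$ so small that $K\delta<\tau$ for each of them and $3\delta<\tau$. Apply Proposition 4.3. Then $\|y_0\|\le\frac12$.

By (F), $V^*y(s_k)=g$ for some $V$. Put $g_L=U(L)Vg$, where $L\ge2$ is so large that
$$|\langle g_L,y(t)\rangle|<\tfrac1{64}\quad(0\le t\le s_k),\qquad|C_j^*U(t)g_L|\le\delta\exp(-3s_k)\quad(t\ge0,\ j\le k).\tag{5.2}$$

We work in $Y\oplus H$, where
$$H=(H_1\ominus\mathbb Rv)\oplus\mathbb R^2\oplus\mathbb Re\oplus\mathcal K$$
and $e$ is a unit vector. Embed $H_1$ isometrically by identifying $av$ with $\lambda e+y_0$, where $\lambda=(a^2-\|y_0\|^2)^{1/2}\ge a\sqrt3/2$. For $i\ge1$, let $y_i$ denote the $\mathcal K$-component of $x_i$, and put
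$$q=g_L-\frac e{32\lambda},\qquad\mu_i=[q,x_i],\qquad\pi_i=[p+e,x_i].$$
All these data are now fixed. The symbols $o(1)$ and $O(\cdot)$ refer to a step $r\to0$, where $1/r$ is a multiple of $1000W$.

*Step 2: forming the pulse.* Starting from $(\zeta_m,y_m)=(0,y_0)$, solve the system of Proposition 4.3 by the implicit scheme
$$\zeta_{l-1}-\zeta_l=rC_j^*y_l,\qquad y_{l-1}-y_l=r(Dy_l-C_j\eta_l),\qquad\eta_l=Q\zeta_l.$$
Here $l\in I_j$, which means $s_{j-1}<t_l-T_0\le s_j$. Define the *wave points*
$$x_l=(\zeta_l-\eta_l)\oplus\eta_l\oplus\lambda e\oplus y_l\in F\oplus\mathbb R^2\oplus\mathbb Re\oplus\mathcal K.$$
By (4.1), any two wave points satisfy $[x_i,x_l]=\zeta_i\cdot\eta_l+\lambda^2+\langle y_i,y_l\rangle$. Hence
$$[b_i,x_l]=\langle Dy_i,y_l\rangle+\langle y_i,C_j\eta_l\rangle-\langle C_j\eta_i,y_l\rangle\qquad(i\in I_j).\tag{5.3}$$
Thus the wave points continue the chain, and (5.1) gives $|\eta_l|,\|y_l\|\le\frac12$.

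By Lemma 2.3, applied on successive blocks, the scheme converges uniformly on bounded time intervals and $\|b_l\|=O(1)$. For small $r$, Proposition 4.3(iii) gives $\|x_l^Y\|,\|b_l^Y\|\le K\delta\le\sigma/4$.

By (5.2), $\mu_l<0$ before the block $I_{k+1}$. In that block, at time $T_0+s_k+t$,
$$\mu_l=\tfrac1{16}2^{-W^2(L-t)^2}-\tfrac1{32}+o(1).$$
Stop at the first index with $\mu_l\ge0$, and shorten the last step so that $\mu_l=0$. This happens at $t=L-1/W+o(1)>1$, and there
$$[Dg_L,x_l]=\tfrac1{16}W\log2+o(1)>W/25.\tag{5.4}$$
The $Y$-component $\xi$ and the $\mathbb R^2$-component of this point are $o(1)$.

We have $\pi_i\ge\frac12[v,x_i]$ on $I_0$, and $\pi_i\ge\frac12$ at the wave points. Thus every index so far satisfies
$$\mu_i\le0,\qquad W\pi_i\ge2\|b_i^Y\|.\tag{5.5}$$

*Step 3: returning in the direction $p$.* Put $c=10^{-3}$. Continue for time $c/W$, with step $r$, according to
$$b_l=Dy_l+cW\big(\pi_lq-\mu_l(p+e)\big).\tag{5.6}$$
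The right side is a skew maximal monotone linear operator applied to $Jx_l$. So these *return points* exist by Lemma 2.1, they continue the chain, and their mutual defects vanish. We include their indices in $I_{k+1}$.

Since $\|x_l\|\le2$, $\|q\|\le1$ and $\|p+e\|\le2$, the second term of (5.6) has norm at most $8cW$. Hence $[Dg_L,x_l]$ changes by at most $3rW^2$ in one step. By (5.4),
$$\frac{\mu_l-\mu_{l-1}}r\ge[Dg_L,x_l]-8cW\ge\frac W{25}-11cW\ge\frac W{50}.$$
Moreover $x_l^Y=\xi+\theta_lp$, where $\theta$ starts at zero and $\theta_l-\theta_{l-1}=rcW\mu_l$. Since $\mu_l$ increases from zero,
$$0\le W\theta_l\le cW\mu_l,\qquad\theta_{n'}\ge c^3/100=10c_0,\tag{5.7}$$
where $n'$ is the last index.

During this step the $e$-coordinate changes by at most $8c^2$, and $\|y_l\|$ increases by at most $8c^2$. Thus
$$[e,x_l]\ge\tfrac34,\qquad\|y_l\|\le\tfrac34,\qquad[v,x_l]\ge0,\qquad[p,x_l]\ge-\sigma/2.\tag{5.8}$$
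For the last inequality we used $[p,\xi+\theta_lp]\ge[p,\xi]$. The inequalities (5.8) hold at the wave points too, and they imply $\pi_l\ge0$.

By (5.6) we still have $\|b_l\|=O(1)$. By (5.1) and uniform continuity of $J$, the total loss of norm in Steps 2 and 3 is $o(1)$.

*Step 4: the defects.* We claim that, for small $r$, the defects within each block are nonpositive, and
$$d_{il}\le\tau\exp(-3s_j)\min\{1,t_l-t_i\}\tag{5.9}$$
if $i\in I_j$ and $l$ is in a later block. Pairs in $I_0$ and pairs of return points have been dealt with. Three cases remain.

*Case 1: $i\in I_0$ and $x_l$ is a wave point.* We have $[b_i^H,x_l]=[b_i,v][v,x_l]\le0$. Also $y_i$ is a multiple of $y_0$ with coefficient in $[0,1]$. Therefore, for $l\in I_{j'}$,
$$d_{il}\le K\big(|\zeta_l|+|C_{j'}^*y_l|\big)+|\langle y_l,Dy_0\rangle|\le K\delta.$$
This proves (5.9) unless $l\in I_1$. For $l\in I_1$ the first term vanishes, and
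$$|\langle y_l,Dy_0\rangle|=|\langle y_l-y_0,Dy_0\rangle|\le\delta^2(t_l-T_0),$$
which proves it again.

*Case 2: both are wave points, $i\in I_j$ and $l\in I_{j'}$.* With $\Delta=C_j-C_{j'}$, formula (5.3) gives
$$d_{il}=\langle y_i,\Delta\eta_l\rangle-\langle y_l,\Delta\eta_i\rangle=\Delta^*y_i\cdot(\eta_l-\eta_i)-\langle y_l-y_i,\Delta\eta_i\rangle.$$
This vanishes if $j=j'$. Let $j<j'$. The first expression and Proposition 4.3(iii) give
$$d_{il}\le|\zeta_l|+|C_{j'}^*y_l|+|C_j^*y_l|\le\delta\exp(-3s_j)+o(1),$$
which suffices when $t_l-t_i\ge1$. If $t_l-t_i<1$, then $j'=j+1$, and Proposition 4.3(ii) shows that $\Delta^*y_i$ and $\eta_i$ are $o(1)$. The second expression is then $o(1)(t_l-t_i)$, uniformly in $i$ and $l$.

*Case 3: $x_l$ is a return point and $x_i$ is not.* By (5.5)–(5.7),
$$[b_l,x_i]\le\langle Dy_l,y_i\rangle-2\theta_l\|b_i^Y\|.$$
Since $\|x_l^Y\|\le\|\xi\|+2\theta_l$, it follows that
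$$d_{il}\le[b_i^H,x_l]+\langle Dy_l,y_i\rangle+\|\xi\|\,\|b_i^Y\|.$$
If $i\in I_{k+1}$, then $b_i=Dy_i$, and the right side is zero. Otherwise $t_l-t_i>1$. For $i\in I_0$ the right side is at most $\delta+o(1)$, as in Case 1. For $i\in I_j$ with $1\le j\le k$, it is at most $|C_j^*y_l|+o(1)$.

To estimate this, note that $(I+rD)^{-1}$ is an average of translations $U(t)$ with $t\ge0$. By (5.6), $y_l$ is therefore an average of such translates of $y(s_k)+o(1)$, plus an integral of such translates of $g_L$ against a measure of total variation at most $4c^2$. Proposition 4.3(iii) and (5.2) give
$$|C_j^*y_l|\le2\delta\exp(-3s_j)+o(1).$$
This proves the claim.

*Step 5: passage to $E$.* Fix a small $r$. Add $(\sigma h_i)$ in a new summand, where $(h_i)$ comes from Lemma 5.2 for the blocks $I_0,\dots,I_{k+1}$. For $j\le k$ we have $T_j=T_0+s_j$ and $s_j\ge j$, so
$$\sigma^22^{-j-7}\exp(-2T_j)\ge\tau\exp(-3s_j).$$
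By Step 4 the resulting chain is strict.

By Lemma 5.3(iv) and (5.8), $[p+\sigma e,x_i]>0$ for every $i\ge1$. Furthermore $[x_m,p_0]=0$. Since $[p,p_0]>\frac12$, (5.7) gives $[x_{n'},p_0]>c_0$. The original points have moved by less than $2\sigma$, and all norms lie in $(1,2)$.

The chain and $e$ lie in a finite-dimensional model space. Transfer the chain to $E$ by Lemmas 2.4 and 5.1, and take $T_\nu(p+\sigma e)$ as the new $p$. For large $\nu$ all the required strict inequalities hold. □

**Theorem 5.5.** *Let $E$ be an infinite-dimensional, smooth, uniformly convex Banach space with a weakly sequentially continuous duality mapping, and suppose that $E$ is not a Hilbert space. Let $\{\rho_k\}$ and $\{\varepsilon_k\}$ be any positive sequences. Then there are a maximal monotone $B\subset E^*\times E$ with $0\in B0$, indices $0=n_0<n_1<\cdots$, and parameters*
$$r_{n_k}=\rho_k,\qquad0<r_n<\varepsilon_k\quad(n_{k-1}<n<n_k),$$
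*for which some sequence generated by (1.1) does not converge weakly.*

*Proof.* Start with the admissible chain $x_0=x_1=\frac32p_0$, $r_1=\varepsilon_1/2$, and $p=p_0$. Apply Proposition 5.4 repeatedly, the $k$th time with
$$\rho=\rho_k,\qquad\varepsilon=\min\{\varepsilon_k,\varepsilon_{k+1},2^{-k-2}c_0\}.$$
The perturbations are summable, so each point converges in norm. The limits form an infinite monotone chain $(x_i)$ with the required steps. It satisfies $[x_i,p_0]\le c_0/4$ infinitely often and $[x_i,p_0]\ge3c_0/4$ infinitely often. Hence it does not converge weakly.

The pairs $(Jx_i,b_i)$, $i\ge1$, together with $(0,0)$, form a monotone set. Let $B$ be a maximal monotone extension. Then $x_{i-1}\in x_i+r_iBJx_i$, so $x_i=J_{r_i}x_{i-1}$. After renumbering the points, this is (1.1). □

## 6. Applications

In this section we apply Theorems 3.1 and 5.5 to the convergence theorems of [8] and [5].

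**Theorem 6.1.** *Let $E$ be a smooth, uniformly convex Banach space with a weakly sequentially continuous duality mapping. The following are equivalent, where $B$ ranges over all maximal monotone operators with a zero.*

(a) *$E$ is finite-dimensional or a Hilbert space.*

(b) *Every sequence (1.2) satisfying (1.3) and $\limsup r_n>0$ converges weakly to a point of $(BJ)^{-1}0$.*

(c) *Every sequence (1.1) with $\limsup r_n=\infty$ converges weakly.*

*If $E$ is 2-uniformly convex, they are also equivalent to the following.*

(d) *Every sequence (1.2) satisfying (1.3) and $\sum r_n^2=\infty$ converges weakly to a point of $(BJ)^{-1}0$.*

*Proof.* By Theorem 3.1, (a) implies (b), and also (d) in the 2-uniformly convex case. Each of (b) and (d) implies (c). Theorem 5.5 with $\rho_k=k$ shows that (c) implies (a). □

Taking $\rho_k=\varepsilon_k=1/\log(k+1)$ in Theorem 5.5 gives the next result.

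**Corollary 6.2.** *In every space satisfying the hypotheses of Theorem 5.5, the algorithm (1.1) can fail to converge weakly although $r_n\to0$ and $\sum r_n^s=\infty$ for every $s>0$.*

This applies, for example, to $\ell_s^2\oplus\ell_2$ with $1<s<\infty$ and $s\ne2$, although that space has a Hilbert subspace of codimension one.

**Corollary 6.3.** *Let $E$ satisfy the hypotheses of Theorem 5.5 and be uniformly smooth. There are a maximal monotone $T\subset E\times E^*$ with $0\in T0$ and parameters with $\limsup r_n=\infty$ for which some sequence $u_{n+1}=(J+r_nT)^{-1}Ju_n$ does not converge weakly.*

*Proof.* The map $J$ is a norm-preserving, weakly sequentially continuous bijection. By weak compactness, $J^{-1}$ is also weakly sequentially continuous. Apply Theorem 5.5 in $E^*$ with $\rho_k=k$, let $T$ be the resulting operator, and put $u_n=J^{-1}x_n$. Weak convergence of $u_n$ would imply that of $x_n=Ju_n$. □

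## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[2] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[3] P. L. Combettes, "The geometry of monotone operator splitting methods," arXiv:2310.08443.

[4] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[5] S. Kamimura, F. Kohsaka, and W. Takahashi, "Weak and strong convergence theorems for maximal monotone operators in a Banach space," *Set-Valued Analysis*, vol. 12, pp. 417–429, 2004.

[6] N. Pischke, "Generalized Fejér monotone sequences and their finitary content," arXiv:2312.01852.

[7] T. Ibaraki and W. Takahashi, "Weak and strong convergence theorems for new resolvents of maximal monotone operators in Banach spaces," *Advances in Mathematical Economics*, vol. 10, pp. 51–64, 2007.

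[8] S. Plubtieng and W. Sriprad, "Strong and weak convergence of modified Mann iteration for new resolvents of maximal monotone operators in Banach spaces," *Abstract and Applied Analysis*, Article ID 795432, 2009.

[9] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[10] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[12] J. M. Manley and H. E. Rowe, "Some general properties of nonlinear elements. Part I: General energy relations," *Proceedings of the IRE*, vol. 44, pp. 904–913, 1956.

[13] P. D. Lax and R. S. Phillips, *Scattering Theory*, Academic Press, New York, 1967.

[14] T. Ibaraki and W. Takahashi, "A new projection and convergence theorems for the projections in Banach spaces," *Journal of Approximation Theory*, vol. 149, pp. 1–14, 2007.

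[15] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics*, vol. 93, pp. 265–298, 1971.

[16] N. J. Kalton and D. Werner, "Property (M), M-ideals, and almost isometric structure of Banach spaces," *Journal für die reine und angewandte Mathematik*, vol. 461, pp. 137–178, 1995.

[17] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.
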